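\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\conv}{conv}
\allowdisplaybreaks

\begin{document}
\title{A Blackwell Theorem for Constrained POMDPs with Multiple Cooperative Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when one sensor is at least as good as another in every cooperative multi-agent POMDP with $K$ constraints. If the agents can draw their policies from a common lottery, strong duality makes the answer independent of $K$. We characterize the order when they can only randomize privately, and show that each additional constraint makes it strictly stronger. We then ask how many constraints it takes before a given sensor dominates only those sensors that the agents can simulate from it privately. For two agents we find this number exactly in two cases. If each agent's signal is a complete statistic, it is given by a singular-value formula, and every positive integer occurs. If the signals are independent of the state, it is $1$, $4$ or $\infty$, according as their joint distribution has rank one, two, or at least three.
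\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{B}{lackwell's} theorem \cite{blackwell} tells a single decision-maker how to rank sensors without knowing the task. A sensor $P$ is at least as good as a sensor $Q$ in every decision problem exactly when $Q$ is a garbling of $P$, that is, when its output can be simulated from that of $P$. The simulation preserves all expected costs at once, so constraints on those costs do not affect the ranking.

In a team, each agent receives its own component of the signal, and there are two kinds of simulation. In a \emph{private garbling}, the agents process their components independently. In a \emph{shared garbling}, they may also use common randomness. An unconstrained team gains nothing from common randomness, and its ranking of sensors is given by shared garblings \cite{lrs10}.

Khan and Subramanian \cite{ks} study cooperative multi-agent constrained POMDPs (MA-C-POMDPs). They distinguish behavioral policy-profiles, in which agents randomize independently, from mixtures of such profiles, and they prove strong duality over mixtures. It follows that a team with access to mixtures ranks sensors as an unconstrained team does. This work asks how a team restricted to behavioral profiles ranks them, and how the ranking depends on the number $K$ of constraints.

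\subsection{Related Work}
\subsubsection{Single-Agent Settings}
The comparison of experiments is treated in \cite{blackwell,torgersen}, and its use in POMDPs in \cite{krishnamurthy}. Yang and Yang \cite{yang} characterize the orders on experiments that, like Blackwell's, can be described both by values and by information processing. For one agent the set of garblings is convex, and all the orders studied here coincide.

\subsubsection{Multi-Agent Settings}
The closest work is that of Lehrer, Rosenberg and Shmaya, who call the two kinds of garbling \emph{independent} and \emph{coordinated}. Their theorem for common-interest games \cite{lrs10} is the static case $K=0$ of our question. In \cite{lrs13} they use independent garblings in both directions to characterize equality of Nash outcomes over all games. Private simulation of joint distributions is also studied in information theory \cite{kamath}, and Anantharam and Borkar \cite{ab} show that correlated observations need not substitute for common randomness in distributed control. We know of no earlier comparison of information structures for teams with a given number of constraints.

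Several of our tools come from elsewhere. The rank reduction in Lemma~\ref{lem:weak} is that of Barvinok \cite{barvinok} and Pataki \cite{pataki}. The triangular system in Lemma~\ref{lem:rank} is a standard affine space of matrices with rank bounded from below \cite{meshulam}, and rank is used to test independent devices in \cite{bowles}. Lemma~\ref{lem:three} draws on the description of stochastic factorizations by nested polygons \cite{mond}. Proposition~\ref{prop:bilinear} is a quantitative instance of the principle that quadratic systems of large index are solvable \cite{arutyunov,agrachev}.

\subsection{Contribution}
Theorem~\ref{thm:order} shows that $P$ dominates $Q$ in all infinite-horizon problems with $K$ constraints exactly when no intersection of $K+1$ half-spaces contains $Q$ and avoids the private garblings of $P$. These orders form a strict hierarchy, which starts at shared garbling and has private garbling as its intersection.

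Our main result, Theorem~\ref{thm:critical}, determines where the hierarchy stops for a fixed two-agent sensor $P$ in two classes. For sensors with complete marginals it stops at a level given by an exact formula. For sensors that only supply correlation, the level is $1$, $4$ or $\infty$. Thus four constraints expose every sensor that cannot be privately simulated from a public coin, and three do not. For a public three-sided die, no finite number suffices.

\subsection{Organization}
Section~\ref{sec:model} gives the model and Section~\ref{sec:opt} defines the orders. Sections~\ref{sec:order} and \ref{sec:critical} prove the two theorems, and Section~\ref{sec:conclusion} concludes. Auxiliary results are in the appendices.

\subsection{Notation}
\begin{itemize}
\item We write $[m]=\{1,\dots,m\}$ and $z_{1:t}=(z_1,\dots,z_t)$. Vector inequalities hold in each component, $\one$ is an all-ones vector, and $\|\cdot\|$ is the Euclidean norm.
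\item A non-negative matrix is a \emph{probability matrix} if its entries sum to one, and is \emph{stochastic} if each row sums to one.
\item The singular values of $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, padded with zeros. Their sum is the nuclear norm $\|M\|_*$.
\end{itemize}

\section{Model}\label{sec:model}
Fix the number of agents $N$ and a finite set $\Theta$ of sensor inputs.
\begin{itemize}
\item \textbf{Plant}: A plant is an MA-C-POMDP as in \cite{ks}, together with a measurable map $\vartheta$ from its state space to $\Theta$. At time $t$ the state is $S_t$. Agent $n$ receives a common observation $O_t^{(0)}$ and a private observation $O_t^{(n)}$ from countable sets, and takes an action $A_t^{(n)}$ from a finite set. The pair $(S_1,O_1)$ has a fixed law, and $(S_{t+1},O_{t+1})$ is drawn from a fixed kernel given $(S_t,A_t)$.

\item \textbf{Immediate Costs}: The plant has an objective cost $c(s,a)\in\R$, a constraint cost $d(s,a)\in\R^K$, a threshold $\breve D\in\R^K$ and a discount factor $\alpha\in(0,1)$. We allow $K=0$. All plants satisfy the following assumption from \cite{ks}.
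\begin{assumption}\label{ass:cost}
The function $c$ is bounded from below, and $d$ is bounded.
\end{assumption}

\item \textbf{Sensor}: A sensor is a family $P=(P_\theta)_{\theta\in\Theta}$ of distributions on a finite set $\X=\prod_n\X^{(n)}$. When it is attached to a plant, a signal $X_t\sim P_{\vartheta(S_t)}$ is drawn with fresh randomness at each time, and $X_t^{(n)}$ is added to agent $n$'s private observation. The result is again an MA-C-POMDP.

\item \textbf{Policy-Profiles}: In a behavioral profile, each agent draws its action independently of the others, given its observations, signals and past actions. Let $\U_P$ be the set of these profiles when $P$ is attached. For $u\in\U_P$, put
\[
\big(C_P(u),D_P(u)\big)=\E^{u}\sum_{t\ge1}\alpha^{t-1}(c,d)(S_t,A_t).
\]

\item \textbf{Garblings}: Let $\Y=\prod_n\Y^{(n)}$ be finite. A private garbling of $P$ into $\Y$ is a sensor
\begin{equation}\label{eq:garble}
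R_\theta(y)=\sum_{x}P_\theta(x)\prod_{n=1}^N G^{(n)}\big(x^{(n)},y^{(n)}\big),
\end{equation}
where the $G^{(n)}$ are stochastic matrices. These sensors form a compact set $\G\subset\R^{\Theta\times\Y}$. The shared garblings are the elements of $\conv\G$.
\end{itemize}
Whenever $P$ is compared with $Q$, the set $\Y$ is the signal set of $Q$, and $\G$ refers to $P$ and this $\Y$.

\section{Optimization Problem}\label{sec:opt}
For a given plant, the value of the sensor $P$ is
\[
V(P)=\inf\{C_P(u):u\in\U_P,\ D_P(u)\le\breve D\},
\]
with $\inf\emptyset=\infty$. Let $\widehat V(P)$ be the corresponding infimum over mixtures, that is, over probability measures on $\U_P$ with both costs averaged. This is the value studied in \cite{ks}.

\begin{dfn}[Dominance and Critical Number]
We write $P\succeq_K Q$ if $V(P)\le V(Q)$ for every plant with $K$ constraints. The \emph{critical number} $\kappa(P)$ is the least $K$ such that every sensor $Q$ with $P\succeq_KQ$, on any finite signal sets, is a private garbling of $P$. It is $\infty$ if there is no such $K$.
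\end{dfn}

Since a constraint can be vacuous, $P\succeq_{K+1}Q$ implies $P\succeq_KQ$. We will express dominance through a geometric quantity.

\begin{dfn}[Separation Number]
Let $\sep(P,Q)$ be the least $r$ for which there is a linear map $L:\R^{\Theta\times\Y}\to\R^r$ such that no $R\in\G$ satisfies $L(R)\le L(Q)$. It is $\infty$ if there is no such $r$.
\end{dfn}

\section{Characterization of Dominance}\label{sec:order}

\begin{thm}[Comparison of Sensors under $K$ Constraints]\label{thm:order}
The following statements hold for every $K\ge0$.
\begin{enumerate}
\item[(a)] $P\succeq_KQ$ if and only if $\sep(P,Q)\ge K+2$.
\item[(b)] $P\succeq_0Q$ if and only if $Q$ is a shared garbling of $P$. This is also equivalent to $\widehat V(P)\le\widehat V(Q)$ for all plants with $K$ constraints.
\item[(c)] If $K>\sum_n|\X^{(n)}|\,(|\Y^{(n)}|-1)$, then $P\succeq_KQ$ if and only if $Q$ is a private garbling of $P$.
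\item[(d)] There are two-agent sensors, on a suitable input set, with $P\succeq_KQ$ and $P\not\succeq_{K+1}Q$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Sufficiency follows from Lemma~\ref{lem:replace}. For necessity, suppose $P\succeq_KQ$, and let
\[
L(R)=\sum_{\theta,y}R_\theta(y)\Gamma(\theta,y)
\]
be a linear map with components $L_0,\dots,L_K$. Consider a plant with no observations of its own and with action sets $\Y^{(n)}$. Its first state is uniform on $\Theta$, with $\vartheta(\theta)=\theta$ and $(c,d)(\theta,y)=|\Theta|\,\Gamma(\theta,y)$. It then moves to an absorbing state with zero costs. Set $\breve D_k=L_k(Q)$ for $k\in[K]$.

With $Q$ attached, it is feasible for each agent to play its signal, so $V(P)\le V(Q)\le L_0(Q)$. With $P$ attached, the attainable cost vectors form the compact set $L(\G)$. Hence some $R\in\G$ has $L(R)\le L(Q)$.

(b) By the separation theorem, $\sep(P,Q)=1$ exactly when $Q\notin\conv\G$. With (a), this gives the first claim. If $P\succeq_0Q$, apply this relation to the objective $c+\langle\lambda,d\rangle$ for each $\lambda\ge0$. Strong duality (Proposition~\ref{prop:ks}) then gives $\widehat V(P)\le\widehat V(Q)$. The converse follows by taking vacuous constraints, for which $\widehat V=V$.

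(c) If $Q\in\G$, then $\sep(P,Q)=\infty$. Suppose $Q\notin\G$, and let $r$ be the sum in the statement. By \eqref{eq:garble}, $\G$ is semialgebraic of dimension at most $r$. For each $R\in\G$, the linear maps $L$ into $\R^{r+1}$ with $L(R-Q)=0$ form a subspace of codimension $r+1$. The union of these subspaces over $R\in\G$ therefore has positive codimension. Choose $L$ outside it. The $r+1$ components of $L$, together with minus their sum, show that $\sep(P,Q)\le r+2\le K+1$. Now apply (a).

(d) Theorem~\ref{thm:critical}(a), whose proof does not use this part, provides a sensor with $\kappa(P)=K+1$. For it, some $Q$ that is not a private garbling satisfies $P\succeq_KQ$, and no such $Q$ satisfies $P\succeq_{K+1}Q$.
\end{proof}

The next lemma replaces the sensor one period at a time. Each replacement has to respect only the $K+1$ total costs, so the horizon plays no role.

\begin{lem}[Replacement of a Sensor]\label{lem:replace}
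Suppose $\sep(P,Q)\ge K+2$. For every plant with $K$ constraints and every $u\in\U_Q$, there is $v\in\U_P$ with $C_P(v)\le C_Q(u)$ and $D_P(v)\le D_Q(u)$.
\end{lem}

\begin{proof}
First let $c$ be bounded. For sensors $R^1,R^2,\dots$ with signal set $\Y$, let $J(R^1,R^2,\dots)\in\R^{K+1}$ be the cost vector of $u$ when the signal $Y_t$ is drawn from $R^t$.

The map $J$ is linear in each $R^t$. Indeed, conditioning on the trajectory up to $(S_t,O_t)$ gives
\[
J=\sum_{\theta,y}R^t_\theta(y)\Gamma_t(\theta,y).
\]
Here $\Gamma_t(\theta,y)$ is the expectation of the total discounted cost vector times the indicator of $\{\vartheta(S_t)=\theta\}$, in the process where $Y_t$ is set to $y$. It does not depend on $R^t$.

By hypothesis, we can therefore choose $R^1,R^2,\dots\in\G$ successively so that
\[
J(R^1,\dots,R^t,Q,Q,\dots)\le J(R^1,\dots,R^{t-1},Q,Q,\dots).
\]
Changing the sensors after time $t$ changes $J$ by $O(\alpha^t)$. Hence
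\begin{equation}\label{eq:hybrid}
J(R^1,R^2,\dots)\le\big(C_Q(u),D_Q(u)\big).
\end{equation}

Let $G_t^{(n)}$ be matrices that produce $R^t$. With $P$ attached, the agents attain the left side of \eqref{eq:hybrid} by privately passing their signals through these matrices and running $u$ on the outputs. Kuhn's construction \cite{kuhn} turns this procedure into a behavioral profile. For one agent, whose index we omit, put $\omega_0=1$ and
\[
\omega_t=\sum_{y_{1:t}}\prod_{s=1}^tG_s(x_s,y_s)\,u_s(a_s\mid o_{1:s},y_{1:s},a_{1:s-1}).
\]
Then $\sum_{a_t}\omega_t=\omega_{t-1}$. So $v_t=\omega_t/\omega_{t-1}$, chosen arbitrarily where $\omega_{t-1}=0$, is a behavioral policy. Along every trajectory up to time $t$, both procedures weight the actions by the product of the agents' $\omega_t$. They thus have the same costs.

For general $c$, let $C^j_P$ be the objective with immediate cost $\min(c,j)$. The bounded case gives $v_j\in\U_P$ with $C_P^j(v_j)\le C_Q(u)$ and $D_P(v_j)\le D_Q(u)$. By Proposition~\ref{prop:ks}, a subsequence converges to some $v$, and $D_P(v)\le D_Q(u)$. Since $C_P^i\le C_P^j$ for $i\le j$, lower semi-continuity also gives $C^i_P(v)\le C_Q(u)$ for every $i$. Monotone convergence finishes the proof.
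\end{proof}

A \emph{test of size $r$} is a system of $r$ affine conditions on a sensor. Each is an equation or a weak or strict inequality, and at least one is an inequality.

\begin{lem}[Equations in Tests]\label{lem:test}
If $Q$ satisfies a test of size $r$ that no element of $\G$ satisfies, then $\sep(P,Q)\le r$.
\end{lem}

\begin{proof}
After tightening the inequalities, the test reads $E_1=\dots=E_e=0$ and $F_1,\dots,F_{r-e}\le0$, where all these affine functions vanish at $Q$. Put $E_0=-\sum_{j\ge1}E_j$. For $\eta>0$ consider the $r$ inequalities
\[
E_j+\eta F_1\le0\quad(0\le j\le e),\qquad F_2,\dots,F_{r-e}\le0 .
\]
Summing the first group gives $F_1\le0$. Suppose they have a solution in $\G$ for every $\eta$. A limit point as $\eta\to0$ satisfies all $F_i\le0$ and all $E_j\le0$. The $E_j$ sum to zero, so this point satisfies the test, a contradiction. Thus for some $\eta$ there is no solution in $\G$, and all $r$ inequalities are tight at $Q$.
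\end{proof}

\section{Characterization of the Critical Number}\label{sec:critical}
From now on $N=2$. Each $P_\theta$ is an $m\times m'$ probability matrix, and private garblings have the form $R_\theta=G^\top P_\theta G'$. By Theorem~\ref{thm:order}(a),
\begin{equation}\label{eq:kappa}
\kappa(P)=\sup_Q\ \sep(P,Q)-1,
\end{equation}
where $Q$ ranges over the sensors that are not private garblings of $P$.

We call $P$ \emph{complete} if the marginals $P_\theta\one$ span $\R^m$ and the marginals $P_\theta^\top\one$ span $\R^{m'}$. This says that each agent's signal is a complete statistic for $\theta$. It holds for almost every sensor when $|\Theta|\ge\max(m,m')$.

Let $\V$ be the linear span of the matrices $P_\theta$. Define $\nu(P)$ as the largest $j$ for which some non-zero linear functional $\xi$ on $\V$ satisfies
\begin{equation}\label{eq:nu}
|\xi(M)|\le\sigma_j(M)\qquad\text{for all }M\in\V.
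\end{equation}
Then $1\le\nu(P)\le\min(m,m')$. Equivalently, $\nu(P)$ is the largest $j$ such that some affine hyperplane of $\V$ stays at positive distance from the matrices of rank less than $j$.

We call $P$ \emph{blind} if $P_\theta$ does not depend on $\theta$, and then identify it with a single matrix. A blind sensor only adds correlation to the plant's own observations. A fair public die with $m$ faces is the blind sensor $I/m$, of rank $m$.

\begin{thm}[Critical Numbers]\label{thm:critical}
Let $P$ be a two-agent sensor.
\begin{enumerate}
\item[(a)] If $P$ is complete, then $\kappa(P)=\nu(P)$. For every $m\ge1$, some complete sensor with $m$ signals per agent has $\kappa(P)=m$.
\item[(b)] If $P$ is blind and has rank $\rho$, then
\[
\kappa(P)=\begin{cases}1,&\rho=1,\\ 4,&\rho=2,\\ \infty,&\rho\ge3.\end{cases}
\]
\item[(c)] Let $P$ be blind of rank $\rho$, and let $\ell>\rho$. For every $\ell\times\ell$ probability matrix $Q$ of rank greater than $\rho$ that is close enough to the uniform one,
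\[
P\succeq_KQ\iff K\le\tfrac12\rho(\rho+3)-2 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
(a) The formula follows from \eqref{eq:kappa} and Lemma~\ref{lem:complete}. For the example, take $\Theta=[m]^2$ and
\[
P_{(i,j)}=\frac{I+\one\one^\top+e_ie_j^\top-e_je_i^\top}{m^2+m},
\]
where the $e_i$ are the standard basis vectors. The marginals are proportional to $(m+1)\one\pm(e_i-e_j)$, so $P$ is complete. Each $M\in\V$ equals $\xi(M)(I+\one\one^\top)$ plus a skew-symmetric matrix, for a non-zero linear functional $\xi$. For every unit vector $z$ we have $\|Mz\|\ge|z^\top Mz|\ge|\xi(M)|$. Hence $\nu(P)=m$.

(c) Private garblings of $P$ have rank at most $\rho$. Lemmas~\ref{lem:test}, \ref{lem:rank} and \ref{lem:weak} therefore give $\sep(P,Q)=\rho(\rho+3)/2$. Apply Theorem~\ref{thm:order}(a).

(b) Matrices $Q$ as in (c) exist: mix the uniform matrix with a small amount of $I/\ell$. So $\kappa(P)\ge1$ if $\rho=1$, and $\kappa(P)\ge4$ if $\rho=2$.

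For the upper bounds, let $\rho\le2$ and $Q\notin\G$. If $Q$ is not blind, then $Q\notin\conv\G$ and $\sep(P,Q)=1$. If $Q$ is blind with rank greater than $\rho$, Lemmas~\ref{lem:test} and \ref{lem:rank} bound $\sep(P,Q)$ by $2$ for $\rho=1$ and by $5$ for $\rho=2$. A blind sensor of rank one is a private garbling of every sensor. In the only remaining case both ranks equal two, and Lemma~\ref{lem:two} gives $\sep(P,Q)\le5$. Now use \eqref{eq:kappa}.

The case $\rho\ge3$ is Lemma~\ref{lem:three}.
\end{proof}

\begin{lem}[Complete Sensors]\label{lem:complete}
Let $P$ be complete and $\nu=\nu(P)$. Every $Q\notin\G$ has $\sep(P,Q)\le\nu+1$. Equality holds for some $Q$ with two signals per agent.
\end{lem}

\begin{proof}
\textbf{Upper bound}: We may assume $Q\in\conv\G$. Then $Q_\theta=\E[G^\top P_\theta G']$ for a random pair $(G,G')$ of stochastic matrices. Since $Q\notin\G$, it differs from $(\E G)^\top P_\theta(\E G')$ for some $\theta$ in some entry $(y,y')$. Let $a$ be column $y$ of $G$ and $b$ be column $y'$ of $G'$, with means $\bar a$ and $\bar b$. Then
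\[
\xi(M)=\E\big[(a-\bar a)^\top M(b-\bar b)\big]
\]
is a non-zero functional on $\V$. By maximality of $\nu$, the functional $\xi/\sqrt{mm'}$ violates \eqref{eq:nu} for $j=\nu+1$. So some $M\in\V$ has
\begin{equation}\label{eq:M}
\xi(M)>\sqrt{mm'}\,\sigma_{\nu+1}(M).
\end{equation}

Take any $R\in\G$, and let $\tilde a,\tilde b$ be the corresponding columns of matrices that produce it. We have
\[
\tilde a^\top P_\theta\one=\sum_zR_\theta(y,z),\qquad \tilde a^\top P_\theta\tilde b=R_\theta(y,y').
\]
By completeness, $\tilde a$ is a fixed linear function of $R$, and likewise $\tilde b$. So is $\tilde a^\top M\tilde b$, because $M\in\V$. Consequently
\[
\tilde a-\bar a\qquad\text{and}\qquad(\tilde a-\bar a)^\top M(\tilde b-\bar b)
\]
are restrictions to $\G$ of affine functions of $R$. By averaging, their values at $Q$ are $0$ and $\xi(M)$.

Require the first function to be orthogonal to the leading $\nu$ left singular vectors of $M$, and the second to be at least $\xi(M)$. This is a test of size $\nu+1$ satisfied by $Q$. On $\G$, its equations bound the second function by
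\[
\sigma_{\nu+1}(M)\,\|\tilde a-\bar a\|\,\|\tilde b-\bar b\|\le\sqrt{mm'}\,\sigma_{\nu+1}(M).
\]
By \eqref{eq:M}, no element of $\G$ satisfies the test. Lemma~\ref{lem:test} applies.

\textbf{Lower bound}: Let $\xi\neq0$ satisfy \eqref{eq:nu} with $j=\nu$. For $y,y'\in\{-1,1\}$ put
\[
Q_\theta(y,y')=\tfrac14\big(1+\tfrac14\,yy'\,\xi(P_\theta)\big).
\]
This is a sensor, since $|\xi(P_\theta)|\le\sigma_1(P_\theta)\le1$. The private garblings into these signal sets are
\[
R^{a,b}_\theta(y,y')=\tfrac14(\one+ya)^\top P_\theta(\one+y'b),
\]
with $a\in[-1,1]^m$ and $b\in[-1,1]^{m'}$. If $R^{a,b}=Q$, then $a^\top P_\theta\one=0$ for all $\theta$. This forces $a=0$ and then $\xi=0$. So $Q\notin\G$.

For any linear functionals $L_1,\dots,L_\nu$, expansion gives
\[
L_k(R^{a,b})-L_k(Q)=a^\top M_kb+l_k(a,b)-\tfrac14\xi(M_k),
\]
where $M_k\in\V$ and $l_k$ is linear. By \eqref{eq:nu}, Proposition~\ref{prop:bilinear} applies with $\gamma_k=-\xi(M_k)/4$. It gives $(a,b)$ in the unit ball for which all these differences are non-positive. Hence $\sep(P,Q)>\nu$.
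\end{proof}

In the remaining lemmas all sensors are blind.

\begin{lem}[A Test for Rank]\label{lem:rank}
A probability matrix $Q$ of rank greater than $\rho\ge1$ satisfies a test of size $\rho(\rho+3)/2$ that no probability matrix of rank at most $\rho$ satisfies.
\end{lem}

\begin{proof}
By Proposition~\ref{prop:center}, there are $f_0=\one,f_1,\dots,f_\rho$ and $g_0=\one,g_1,\dots,g_\rho$ with $f_i^\top Qg_j=\delta_{ij}$. Use the test
\[
f_i^\top Rg_j=0\ \ (0\le j<i\le\rho),\qquad f_i^\top Rg_i\ge1\ \ (i\in[\rho]).
\]
A probability matrix has $f_0^\top Rg_0=1$. If it satisfies the test, then $(f_i^\top Rg_j)_{i,j=0}^{\rho}$ is triangular and invertible, so $R$ has rank greater than $\rho$.
\end{proof}

\begin{lem}[Weak Correlations]\label{lem:weak}
Let $P$ have rank $\rho$, and let $U$ be the uniform $\ell\times\ell$ probability matrix. Every probability matrix $Q$ close enough to $U$ has $\sep(P,Q)\ge\rho(\rho+3)/2$.
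\end{lem}

\begin{proof}
\textbf{Step 1}: Every probability matrix $R$ of rank at most $\rho$ that is close enough to $U$ lies in $\G$.

Let $r,r'$ be its marginals. Proposition~\ref{prop:center} and the singular value decomposition give
\[
R=rr'^\top+\sum_{i=1}^{\rho-1}a_ib_i^\top,
\]
where $a_i,b_i$ have zero sums and tend to zero as $R\to U$. Take the vectors $f_i,g_i$ of Proposition~\ref{prop:center} for $P$, and put
\[
G=\one r^\top+\sum_{i=1}^{\rho-1}f_ia_i^\top,\qquad G'=\one r'^\top+\sum_{i=1}^{\rho-1}g_ib_i^\top .
\]
These matrices are stochastic for $R$ near $U$, and $G^\top PG'=R$.

\textbf{Step 2}: Let $L$ be linear with at most $\rho(\rho+3)/2-1$ components. Among all real matrices $R$ with
\begin{equation}\label{eq:nuclear}
\one^\top R\one=1,\qquad L(R)=L(Q),\qquad\|R\|_*\le\|Q\|_*,
\end{equation}
choose one of least rank $j$. We claim that $j\le\rho$.

Write its singular value decomposition as $R=V_1\Sigma V_2^\top$, with $\Sigma$ a positive diagonal $j\times j$ matrix. If $j>\rho$, the symmetric $j\times j$ matrices form a space of dimension at least $\rho(\rho+3)/2+1$. This exceeds the number of equations in \eqref{eq:nuclear}. So there is a symmetric $Z\ne0$ such that $V_1(\Sigma+sZ)V_2^\top$ satisfies those equations for all $s$.

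Choose the sign of $Z$ so that its trace is non-positive. Then $Z$ has a negative eigenvalue, and $\Sigma+sZ$ is positive semidefinite and singular for some $s>0$. The resulting matrix has rank less than $j$. Its nuclear norm is the trace of $\Sigma+sZ$, which is at most $\|R\|_*$. This contradicts the choice of $R$.

\textbf{Step 3}: If $\one^\top R\one=1$, then $\|R\|_*\ge\sigma_1(R)\ge1/\ell=\|U\|_*$, and equality throughout forces $R=U$. By compactness, all solutions of \eqref{eq:nuclear} tend to $U$ as $Q\to U$, uniformly in $L$. So for $Q$ near $U$, the matrix of Step~2 has positive entries and lies in $\G$ by Step~1. It satisfies $L(R)=L(Q)$, as required.
\end{proof}

\begin{lem}[Rank Two]\label{lem:two}
If $P$ and $Q$ have rank two and $Q\notin\G$, then $\sep(P,Q)\le5$.
\end{lem}

\begin{proof}
By Proposition~\ref{prop:center},
\[
P=pp'^\top+\phi\phi'^\top,\qquad Q=qq'^\top+\psi\psi'^\top,
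\]
where $p,p',q,q'$ are the marginals and the other four vectors are non-zero with zero sums. Each of the latter vanishes wherever the corresponding marginal does. For $z\in[0,1]$ define
\[
F(z)=\max\{h^\top\phi:h\in[0,1]^m,\ h^\top p=z\}.
\]
Define $\bar F$ in the same way from $p',\phi'$. Both functions are non-negative, concave and piecewise linear. For fixed $z$, the values $h^\top\phi$ fill the interval $[-F(1-z),F(z)]$.

\textbf{Step 1}: Let $\mathcal I$ be the set of real $s$ for which some stochastic $G$ has $G^\top p=q$ and $G^\top\phi=s\psi$. It is a compact interval containing $0$. Define $\mathcal I'$ likewise for the second agent.

If $s\in\mathcal I$ and $s'\in\mathcal I'$ had $ss'\ge1$, we could shrink $s$ until $ss'=1$ and obtain $Q\in\G$. So for each sign $\epsilon\in\{+,-\}$ there are numbers $s_\epsilon\notin\mathcal I$ and $s'_\epsilon\notin\mathcal I'$, both of sign $\epsilon$, with $s_\epsilon s'_\epsilon=1$.

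Apply Proposition~\ref{prop:dichotomy} to the pairs $(p,p+\eta\phi)$ and $(q,q+\eta s_\epsilon\psi)$, with $\eta>0$ small. It gives a vector $a_\epsilon$ with entries in $[0,1]$ such that $(a_\epsilon^\top q,s_\epsilon a_\epsilon^\top\psi)$ is not of the form $(h^\top p,h^\top\phi)$. Obtain $b_\epsilon$ similarly for the second agent. After replacing $a_\epsilon$ by $\one-a_\epsilon$ and $b_\epsilon$ by $\one-b_\epsilon$ where necessary,
\begin{equation}\label{eq:violate}
s_\epsilon a_\epsilon^\top\psi>F(a_\epsilon^\top q),\qquad s'_\epsilon b_\epsilon^\top\psi'>\bar F(b_\epsilon^\top q').
\end{equation}

\textbf{Step 2}: Put $z_\epsilon=a_\epsilon^\top q$. Let $H_\epsilon\ge\bar F$ be an affine function on $[0,1]$ that equals $\bar F$ at $b_\epsilon^\top q'$. Consider the following test of size five, where $\epsilon$ takes both signs:
\begin{align}
a_\epsilon^\top R\one&=z_\epsilon,\label{eq:t1}\\
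(a_\epsilon-z_\epsilon\one)^\top Rb_\epsilon&>F(z_\epsilon)\,H_\epsilon(\one^\top Rb_\epsilon),\label{eq:t2}\\
(a_+-z_+\one)^\top Rb_-&<0.\label{eq:t3}
\end{align}
At $R=Q$, equation \eqref{eq:t1} holds by definition, and \eqref{eq:t2} is the product of the two inequalities in \eqref{eq:violate}. The left side of \eqref{eq:t3} is $(a_+^\top\psi)(b_-^\top\psi')$, which is negative by \eqref{eq:violate}.

\textbf{Step 3}: Suppose that $R=G^\top PG'\in\G$ satisfies \eqref{eq:t1} and \eqref{eq:t2}. Put $\beta_\epsilon=(Ga_\epsilon)^\top\phi$ and $\beta'_\epsilon=(G'b_\epsilon)^\top\phi'$. We have $(Ga_\epsilon)^\top p=z_\epsilon$ and $(G'b_\epsilon)^\top p'=\one^\top Rb_\epsilon$. Therefore
\[
\beta_\epsilon\le F(z_\epsilon),\qquad\beta'_\epsilon\le H_\epsilon(\one^\top Rb_\epsilon),
\]
and both upper bounds are non-negative. Inequality \eqref{eq:t2} says that $\beta_\epsilon\beta'_\epsilon$ exceeds their product. This is possible only if $\beta_\epsilon<0$ and $\beta'_\epsilon<0$. But then the left side of \eqref{eq:t3} equals $\beta_+\beta'_->0$. So no element of $\G$ satisfies the test, and Lemma~\ref{lem:test} applies.
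\end{proof}

In Lemma~\ref{lem:two} the test has to exclude two orientations of the correlation. From rank three on, the two orientations are replaced by a circle of rotations, and a fixed number of conditions cannot exclude them all.

\begin{lem}[Rank at Least Three]\label{lem:three}
Let $P$ have rank at least three. For every $K$ there is $Q\notin\G$, with at most $2^{m+1}(K+1)+3$ signals per agent, such that $\sep(P,Q)\ge K+2$.
\end{lem}

\begin{proof}
Delete signals of probability zero, so that the marginals $p,p'$ are positive. Let $\eta$ be their smallest entry, and put
\[
\Lambda(x,x')=\frac{P(x,x')}{p(x)p'(x')}-1 .
\]
Then $p^\top\Lambda=0$ and $\Lambda p'=0$, and $\Lambda$ has rank at least two. Let $\ell=2^{m+1}(K+1)+2$. Call a matrix $Z$ indexed by $\mathbb Z_\ell\times\mathbb Z_\ell$ \emph{realizable} if $Z_{ij}=\pi_i^\top\Lambda\pi'_j$ for some probability vectors $\pi_i,\pi'_j$. Realizable matrices form a compact set, and their entries are at least $-1$.

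\textbf{Step 1 (Reduction to realizability)}: Give each agent the signal set $\mathbb Z_\ell\cup\{*\}$. For a real matrix $Z$, define
\[
R(Z)_{ij}=(\eta/\ell)^2(1+Z_{ij}),\qquad i,j\in\mathbb Z_\ell .
\]
Determine the other entries by requiring both marginals to equal $\eta/\ell$ at each $i$ and $1-\eta$ at $*$. The map $Z\mapsto R(Z)$ is affine.

We claim that $R(Z)\in\G$ if and only if $Z$ is realizable. Given the $\pi_i$, put
\begin{equation}\label{eq:bayes}
G(x,i)=\frac{\eta\,\pi_i(x)}{\ell\,p(x)} .
\end{equation}
The sum over $i$ is at most one, and we assign the remainder to $*$. With $G'$ defined similarly, $G^\top PG'=R(Z)$. Conversely, if $G^\top PG'=R(Z)$, solve \eqref{eq:bayes} and its analogue for $\pi_i$ and $\pi'_j$. The prescribed marginals make these probability vectors, and they realize $Z$.

\textbf{Step 2 (A critical configuration)}: Let $W_{ij}=\cos(2\pi(i-j)/\ell)$. The rows $w_i$ of $W$ are the vertices of a regular $\ell$-gon centered at $0$ in a two-dimensional subspace $\mathcal E\subset\R^\ell$. The cyclic shift $T$ of coordinates is an isometry with $Tw_i=w_{i+1}$.

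Choose $a_1,a_2,b_1,b_2$ with $a_k^\top\Lambda b_l=\delta_{kl}$. By subtracting multiples of $p$ and $p'$, we may give them zero sums. For small $\tau>0$, the vectors
\[
p+\tau\big(a_1\cos(2\pi i/\ell)+a_2\sin(2\pi i/\ell)\big)
\]
and their analogues with $p',b_1,b_2$ realize $\tau^2W$. So there is a largest $s^\star>0$ for which $s^\star W$ is realizable. Fix the vectors $\pi'_j$ of one realization, and put
\[
\mathcal C=\mathcal E\cap\big\{(\pi^\top\Lambda\pi'_j)_{j}:\pi\text{ a probability vector}\big\}.
\]
The set in braces is a polytope with at most $m$ vertices, and hence at most $2^m$ facets. Thus $\mathcal C$ is a polygon with at most $2^m$ edges, and it contains every $s^\star w_i$.

Each edge contains at most two of these points. So the set
\[
\mathcal B=\{i:s^\star w_i\text{ lies on the boundary of }\mathcal C\}
\]
has at most $2^{m+1}$ elements. Choose $\delta>0$ such that $\mathcal C$ contains the disc of radius $\delta$ in $\mathcal E$ around $s^\star w_i$ for every $i\notin\mathcal B$.

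We note two consequences. First, $s^\star<1$. Indeed, some $s^\star w_i$ is interior to $\mathcal C$, each $w_i$ has an entry $-1$ because $\ell$ is even, and no point of $\mathcal C$ has an entry below $-1$. Second, for each $k$, every matrix with all its rows in $T^k\mathcal C$ is realizable, using the vectors $\pi'_{j-k}$.

\textbf{Step 3 (The sensor $Q$)}: Fix $s$ with
\[
s^\star<s\le\min(1,\ s^\star+\delta/\ell^2),
\]
and put $Q=R(sW)$. Since $s\le1$ and $W$ has zero row and column sums, $Q$ is a probability matrix. By Step~1 and the maximality of $s^\star$, we have $Q\notin\G$.

\textbf{Step 4 (Matching $K+1$ costs)}: Let $L$ be linear with $K+1$ components. Let $\tilde L$ be the linear part of $Z\mapsto L(R(Z))$ on the space of matrices with rows in $\mathcal E$. This space has an orthonormal basis $E_1,\dots,E_{2\ell}$, with two elements supported on each row. The coordinates of $W$ in this basis have Euclidean norm $\ell/\sqrt2$, so their absolute values sum to at most $\ell^{3/2}$.

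Among the vectors $\tilde LE_j$, choose a basis of the image of $\tilde L$ that spans a parallelepiped of maximal volume. It has at most $K+1$ elements. By Cramer's rule, every $\tilde LE_j$ is a combination of them with coefficients in $[-1,1]$. Hence there is a matrix $Z_0$ with rows in $\mathcal E$ and $\tilde LZ_0=\tilde LW$ that has at most $K+1$ non-zero rows, each of norm at most $\sqrt2\,\ell^{3/2}\le\ell^2$. Put
\[
Z=s^\star W+(s-s^\star)Z_0 .
\]
Then $L(R(Z))=L(Q)$.

Since $(K+1)|\mathcal B|<\ell$, there is $k$ such that $i-k\notin\mathcal B$ whenever row $i$ of $Z_0$ is non-zero. For these $i$, row $i$ of $Z$ lies in $\mathcal E$ within distance $\delta$ of $T^k(s^\star w_{i-k})$, so it belongs to $T^k\mathcal C$. For every other $i$, the row equals $T^k(s^\star w_{i-k})$ and also belongs to $T^k\mathcal C$. Thus $Z$ is realizable and $R(Z)\in\G$. Since $Q$ was chosen before $L$, this proves $\sep(P,Q)\ge K+2$.
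\end{proof}

\begin{rem}
Fix a blind $P$ of rank at least three, and compare it only with sensors that have at most $\ell$ signals per agent. The number of constraints needed to force private garbling then grows linearly in $\ell$, with constants depending on $P$. Lemma~\ref{lem:three} gives the lower bound and Theorem~\ref{thm:order}(c) the upper bound.
\end{rem}

\section{Conclusion}\label{sec:conclusion}
Without a common lottery, a team's ranking of sensors depends on how many constraints it faces. We characterized this ranking for every number of constraints and showed that no two of the resulting orders agree. In particular, a sensor can be at least as good as another for every Lagrangian relaxation of every plant, and still be worse for a constrained problem. For two agents we found the critical number of all complete sensors and all blind sensors. We have not determined it for sensors that are neither complete nor blind, or for larger teams, and we have not studied approximate dominance.

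\appendices
\section{Helpful Facts and Results}

\begin{prop}[{\cite[Section III, Lemma 3 and Theorem 1(c)]{ks}}]\label{prop:ks}
Under Assumption~\ref{ass:cost}, $\U_P$ is compact and metrizable in the product topology. The function $C_P$ and the components of $D_P$ are lower semi-continuous on it, and
\[
\widehat V(P)=\sup_{\lambda\ge0}\ \inf_{u\in\U_P}\big\{C_P(u)+\langle\lambda,D_P(u)-\breve D\rangle\big\}.
\]
\end{prop}
In \cite{ks} the inner infimum is over mixtures. It has the same value, because the Lagrangian of a mixture is an average over profiles.

\begin{prop}[Comparison of Dichotomies \cite{blackwell,torgersen}]\label{prop:dichotomy}
Let $p_1,p_2\in\R^m$ and $q_1,q_2\in\R^\ell$ be probability vectors. There is a stochastic $G$ with $G^\top p_i=q_i$ for $i=1,2$ if and only if, for each $a\in[0,1]^\ell$, some $h\in[0,1]^m$ has $h^\top p_i=a^\top q_i$ for $i=1,2$.
\end{prop}

\begin{prop}[Centering a Probability Matrix]\label{prop:center}
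Let $R$ be a probability matrix of rank $\rho$ with marginals $r,r'$. Then $R-rr'^\top$ has rank $\rho-1$ and zero row and column sums. There are vectors $f_0=\one,f_1,\dots,f_{\rho-1}$ and $g_0=\one,g_1,\dots,g_{\rho-1}$ with $f_i^\top Rg_j=\delta_{ij}$.
\end{prop}

\begin{proof}
The matrix $R_0=R-R\one\one^\top R$ has zero row and column sums and rank at least $\rho-1$. Its kernel contains both $\ker R$ and $\one\notin\ker R$, so its rank is exactly $\rho-1$. Choose $f_i,g_j$ with $f_i^\top R_0g_j=\delta_{ij}$ for $i,j\in[\rho-1]$. Subtracting multiples of $\one$ preserves these equations and makes $f_i^\top r=g_j^\top r'=0$. The stated identities follow.
\end{proof}

\section{A Solvability Result for Bilinear Inequalities}

\begin{prop}\label{prop:bilinear}
For $k\in[r]$, let $M_k$ be a real $m\times m'$ matrix, $l_k$ a linear function on $\R^m\times\R^{m'}$, and $\gamma_k$ a real number. Suppose that
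\[
\sigma_r\Big(\sum_k\lambda_kM_k\Big)\ge4\sum_k\lambda_k\gamma_k\qquad\text{for all }\lambda\ge0 .
\]
Then some $(a,b)$ with $\|a\|^2+\|b\|^2\le1$ satisfies
\[
a^\top M_kb+l_k(a,b)+\gamma_k\le0\qquad\text{for all }k\in[r].
\]
\end{prop}

\begin{proof}
Put $h_k(a,b,\tau)=a^\top M_kb+l_k(a,b)+\tau\gamma_k$. For $\epsilon\in(0,\infty)^r$, consider the problem
\begin{align*}
&\text{minimize }\ \|a\|^2+\|b\|^2-\tau\\
&\text{subject to }\ \tau\le1,\quad h_k(a,b,\tau)\le\epsilon_k\ \ (k\in[r]).
\end{align*}
The origin is feasible, and the feasible points with non-positive objective form a compact set. So a minimizer exists, and it has $\|a\|^2+\|b\|^2\le\tau\le1$.

Apply Sard's theorem to each subfamily of the $h_k$. For almost every $\epsilon$, the gradients of the active $h_k$ are linearly independent at every feasible point. We show that $\tau=1$ at a minimizer for each such $\epsilon$. Letting $\epsilon\to0$ and taking a limit point then proves the proposition.

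Suppose $\tau<1$. The first- and second-order necessary conditions \cite[Theorems 12.1 and 12.5]{nocedal} give multipliers $\lambda\ge0$, supported on the active constraints, with two properties. Stationarity in $\tau$ gives $\sum_k\lambda_k\gamma_k=1$. With $M=\sum_k\lambda_kM_k$, we also have
\begin{equation}\label{eq:second}
\|\dot a\|^2+\|\dot b\|^2+\dot a^\top M\dot b\ge0
\end{equation}
for every direction $(\dot a,\dot b,\dot\tau)$ orthogonal to the active gradients.

By hypothesis, $\sigma_r(M)\ge4$. Let $u_i,v_i$ be the leading $r$ pairs of singular vectors of $M$. The directions
\[
\Big(\sum_{i=1}^rz_iu_i,\ -\sum_{i=1}^rz_iv_i,\ \dot\tau\Big),\qquad(z,\dot\tau)\in\R^{r+1},
\]
form a space of dimension $r+1$. So a non-zero one is orthogonal to all the active gradients, of which there are at most $r$. It has $z\ne0$, since otherwise orthogonality would give $\dot\tau=\dot\tau\sum_k\lambda_k\gamma_k=0$. In this direction the left side of \eqref{eq:second} is at most $2\|z\|^2-4\|z\|^2<0$, a contradiction.
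\end{proof}

\begin{thebibliography}{99}

\bibitem{blackwell}
D.~Blackwell, ``Equivalent comparisons of experiments,'' \emph{Ann. Math. Statist.}, vol.~24, pp.~265--272, 1953.

\bibitem{lrs10}
E.~Lehrer, D.~Rosenberg, and E.~Shmaya, ``Signaling and mediation in games with common interests,'' \emph{Games Econom. Behav.}, vol.~68, pp.~670--682, 2010.

\bibitem{ks}
N.~Khan and V.~Subramanian, ``A strong duality result for constrained POMDPs with multiple cooperative agents,'' arXiv:2303.14932 (the version formulated over mixtures of policy-profiles).

\bibitem{torgersen}
E.~Torgersen, \emph{Comparison of Statistical Experiments}. Cambridge University Press, 1991.

\bibitem{krishnamurthy}
V.~Krishnamurthy, \emph{Partially Observed Markov Decision Processes: From Filtering to Controlled Sensing}. Cambridge University Press, 2016.

\bibitem{yang}
F.~Yang and K.~H. Yang, ``Stochastic optimization and coupling,'' arXiv:2603.11448, 2026.

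\bibitem{lrs13}
E.~Lehrer, D.~Rosenberg, and E.~Shmaya, ``Garbling of signals and outcome equivalence,'' \emph{Games Econom. Behav.}, vol.~81, pp.~179--191, 2013.

\bibitem{kamath}
S.~Kamath and V.~Anantharam, ``On non-interactive simulation of joint distributions,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, pp.~3419--3435, 2016.

\bibitem{ab}
V.~Anantharam and V.~Borkar, ``Common randomness and distributed control: A counterexample,'' \emph{Systems Control Lett.}, vol.~56, pp.~568--572, 2007.

\bibitem{barvinok}
A.~I. Barvinok, ``Problems of distance geometry and convex properties of quadratic maps,'' \emph{Discrete Comput. Geom.}, vol.~13, pp.~189--202, 1995.

\bibitem{pataki}
G.~Pataki, ``On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues,'' \emph{Math. Oper. Res.}, vol.~23, pp.~339--358, 1998.

\bibitem{meshulam}
R.~Meshulam, ``On two extremal matrix problems,'' \emph{Linear Algebra Appl.}, vol.~114/115, pp.~261--271, 1989.

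\bibitem{bowles}
J.~Bowles, M.~T. Quintino, and N.~Brunner, ``Certifying the dimension of classical and quantum systems in a prepare-and-measure scenario with independent devices,'' \emph{Phys. Rev. Lett.}, vol.~112, 140407, 2014.

\bibitem{mond}
D.~Mond, J.~Smith, and D.~van Straten, ``Stochastic factorizations, sandwiched simplices and the topology of the space of explanations,'' \emph{Proc. R. Soc. Lond. A}, vol.~459, pp.~2821--2845, 2003.

\bibitem{arutyunov}
A.~V. Arutyunov, \emph{Optimality Conditions: Abnormal and Degenerate Problems}. Kluwer, 2000.

\bibitem{agrachev}
A.~Agrachev and A.~Lerario, ``Systems of quadratic inequalities,'' \emph{Proc. London Math. Soc.}, vol.~105, pp.~622--660, 2012.

\bibitem{kuhn}
H.~W. Kuhn, ``Extensive games and the problem of information,'' in \emph{Contributions to the Theory of Games II}, pp.~193--216, Princeton University Press, 1953.

\bibitem{nocedal}
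J.~Nocedal and S.~J. Wright, \emph{Numerical Optimization}, 2nd~ed. Springer, 2006.

\end{thebibliography}
\end{document}
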